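\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Exact Step Size Threshold, Rate, and Radius of\\ Mini-Batch SGD with a Deterministic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mini-batch stochastic gradient descent (SGD) for a $\lambda$-strongly convex objective $F+h$. The $L_F$-smooth term $F$ is a sampled average of smooth, possibly nonconvex functions, and the gradient of the $L_h$-smooth term $h$ is evaluated exactly. Li, Xu, and Xing proved that small steps give linear convergence to a neighborhood of the minimizer. We replace their step size bound, rate, and radius by the values of three optimization problems over $2\times2$ matrices, and we construct finite sums showing that these values cannot be improved. With $L=L_F+L_h$, the lower bounds match for every step size up to $2/(L+\lambda)$. They match up to the deterministic limit $2/L$ when $L_h\le L_F+\lambda$. The deterministic term turns out to create an instability that quadratic models miss: there are step sizes at which every quadratic problem is stable, while a nonquadratic problem with the same constants diverges exponentially in mean square.
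\end{abstract}

\section{Introduction}

Regularized learning models often lead to the structured problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \psi(x):=F(x)+h(x),\qquad F(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
in which $n$ is large and $\nabla h$ is cheap. Mini-batch SGD samples the first term and differentiates the second exactly:
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta\bigl(g_k(x_k)+\nabla h(x_k)\bigr),\qquad
g_k(x):=\frac1B\sum_{j=1}^B\frac{\nabla f_{\xi_{k,j}}(x)}{np_{\xi_{k,j}}}.
\end{equation}
The indices $\xi_{k,j}$ are independent, and each equals $i$ with probability $p_i>0$.

Let $f_i$ be $L_i$-smooth, $h$ be $L_h$-smooth, and $\psi$ be $\lambda$-strongly convex with minimizer $x^*$. Put
\begin{equation}\label{eq:constants}
L_F=\frac1n\sum_iL_i,\qquad \cL^2=\sum_i\frac{L_i^2}{n^2p_i},\qquad
\sigma_F=\E\|g_k(x^*)-\nabla F(x^*)\|^2,
\end{equation}
and $L=L_F+L_h$, $s_F=2\cL^2/(B\lambda^2)$. Li, Xu, and Xing \cite[Theorem 3.1]{LXX} proved that if $\eta\le2/((1+s_F)(L+\lambda))$, then
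\begin{equation}\label{eq:old}
\E\|x_{K+1}-x^*\|^2\le(1-q_0)^K\|x_1-x^*\|^2+\frac{2\eta^2\sigma_F}{q_0}
\end{equation}
with $q_0=2\eta\lambda L/(L+\lambda)$. They used this bound to compare the influence of $F$ and $h$. An upper bound alone cannot tell us whether a dependence comes from the algorithm or from the proof. This leads to our question:

\medskip
\emph{What are the true worst-case step size threshold, rate, and radius of \eqref{eq:sgd}, and how does each of the two terms enter them?}
\medskip

Two lines of work bear on this question. The first derives upper bounds from the smoothness of the components, starting with Bach and Moulines \cite{BM}. Jofr\'e and Thompson \cite{JT} bound the standard deviation of the noise by its value at $x^*$ plus a multiple of $\|x-x^*\|$, a device that we also use. The expected smoothness theorem of Gower et al.\ \cite{G19} applies to \eqref{eq:problem} and already gives the right order for the best rate, though not the exact constants (see Section~\ref{sec:roles}). Cortild et al.\ \cite{CKPG} obtain the rate of gradient descent for all noncritical step sizes, assuming that every component is strongly convex. That rate is unattainable in general under the assumptions above.

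The second line computes worst cases exactly. Rubbens, Colla, and Hendrickx \cite{RCH} give semidefinite programs for noise described by variance bounds. They also give a closed form for uniformly bounded variance and $\eta\le2/(L+\lambda)$. Under uniformly bounded variance, Bai and Zhou \cite{BZ} treat step size schedules, and Grimmer and Shen \cite{GS} treat convex objectives. The noise in these lower bounds is chosen freely subject to its variance. Ours must come from fixed smooth functions, and its variance grows with $\|x-x^*\|$. We borrow the idea, used in \cite{GS}, of placing each new noise vector in an unused orthogonal direction. Mulayoff and Michaeli \cite{MM} find the exact mean-square stability threshold of a given quadratic problem. We show that even the worst quadratic problem can have a larger threshold than the class \eqref{eq:problem}.

This paper makes three contributions.
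\begin{itemize}
\item We prove an error bound for every step size. It implies \eqref{eq:old} and the corresponding bound from \cite{G19}. For $\eta\le2/(L+\lambda)$, it is the exact worst case at every iteration.
\item We prove that the resulting threshold, rate, and radius are exact on the whole range $\eta\le2/L$ when $L_h\le L_F+\lambda$. The constants of the three supervised models in \cite{LXX} have $L_h=\lambda$ and satisfy this condition.
\item We show that nonquadratic problems can lose stability before all quadratic problems do. This separation disappears when $L_h\le\lambda/2$, so it requires the deterministic term.
\end{itemize}
Our worst cases range over all $n$ and $d$. We do not prove exactness when both $L_h>L_F+\lambda$ and $2/(L+\lambda)<\eta\le2/L$. In that window we give upper and lower bounds.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:roles} compares the roles of the two terms. Section~\ref{sec:num} works out two examples, and Section~\ref{sec:end} concludes.

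\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Coordinates are written $x^{(j)}$, and $t_+=\max\{t,0\}$. The semidefinite order is $\preceq$, and $\Pi_C$ is the projection onto $C$. A function $g$ is \emph{$k$-homogeneous} if $g(tx)=t^kg(x)$ for $t\ge0$. It has \emph{curvature in $[\alpha,\beta]$} if $g-\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-g$ are convex. It is \emph{$\ell$-smooth} if its gradient is $\ell$-Lipschitz, which is equivalent to having curvature in $[-\ell,\ell]$.

\subsection{Smoothness and Convex Cones}

\begin{lemma}\label{lem:radial}
Let $g(a,s)$ be even in the scalar $s$ and have curvature in $[\alpha,\beta]$. Then $\bar g(a,w)=g(a,\|w\|)$, $w\in\R^N$, has curvature in $[\alpha,\beta]$. It is $C^2$ near $(a,w)$ if $g$ is $C^2$ near $(a,\|w\|)$.
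\end{lemma}

\begin{proof}
A convex function that is even in $s$ is nondecreasing in $|s|$, so it stays convex after substituting $s=\|w\|$. This proves the first claim. The second needs checking only at $w=0$. With $s=\|w\|$ and $u=w/s$, the Hessian of $\bar g$ has blocks
\[
\nabla_a^2g,\qquad(\nabla_a\partial_sg)u^\top,\qquad\partial_s^2g\,uu^\top+(\partial_sg/s)(I-uu^\top).
\]
These extend continuously to $s=0$, because $\partial_sg(a,0)=0$.
\end{proof}

The next facts are standard consequences of Moreau's decomposition.

\begin{lemma}[\cite{BC}]\label{lem:cone}
For a closed convex cone $C$, we have $\frac12\|\Pi_Cw\|^2=\max_{c\in C}\{\langle w,c\rangle-\frac12\|c\|^2\}$. This function has gradient $\Pi_C$, and $\frac12\dist^2(\cdot,C)$ has gradient $I-\Pi_C$. The map $2\Pi_C-I$ is $1$-Lipschitz and preserves norms.
\end{lemma}

We use a cone to extend a function by one variable so that its gradient becomes as large as smoothness allows.

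\begin{lemma}\label{lem:lift}
Let $F_0:\R^2\to\R$ be $2$-homogeneous, even in the second coordinate, $C^\infty$ away from $0$, and $\ell$-smooth with $\ell<\cL$. Put
\begin{equation}\label{eq:nu}
\nu(z)=\bigl(\cL^2\|z\|^2-\|\nabla F_0(z)\|^2\bigr)^{1/2}.
\end{equation}
There is a $2$-homogeneous $\cL$-smooth function $G:\R^2\times\R\to\R$, even in the second coordinate and $C^2$ near every $(z,0)\ne0$, such that $G(z,0)=F_0(z)$ and $\nabla G(z,0)=(\nabla F_0(z),\nu(z))$.
\end{lemma}

\begin{proof}
The function $\varphi=F_0/(2\cL)+\frac14\|\cdot\|^2$ has curvature in a compact subinterval of $(0,1)$. Its conjugate $\varphi^*$ is $2$-homogeneous, even in the second coordinate, and $C^\infty$ away from $0$ by the inverse function theorem. Moreover, $2\varphi^*-\|\cdot\|^2$ is strongly convex. Hence $\kappa=(2\varphi^*-\|\cdot\|^2)^{1/2}$ is positive and $C^\infty$ away from $0$. It is convex, being the gauge of a convex set. Define
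\[
C=\{(y,u):u\ge\kappa(y)\},\qquad G(w)=\cL\bigl(\|\Pi_Cw\|^2-\tfrac12\|w\|^2\bigr).
\]
By Lemma~\ref{lem:cone}, $\nabla G=\cL(2\Pi_C-I)$, so $G$ is $\cL$-smooth and $\|\nabla G(w)\|=\cL\|w\|$. Also,
\[
\tfrac12\|\Pi_C(z,0)\|^2=\max_y\bigl\{\langle z,y\rangle-\tfrac12\|y\|^2-\tfrac12\kappa(y)^2\bigr\}=\varphi(z),
\]
so $G(z,0)=F_0(z)$. The last coordinate of $\nabla G(z,0)$ is nonnegative and therefore equals $\nu(z)$.

Finally, $(y,\kappa(y))$ is the projection of $(z,t)$ whenever $y\neq0$, $\kappa(y)>t$, and
\[
y-z+(\kappa(y)-t)\nabla\kappa(y)=0.
\]
For $t=0$ and $z\ne0$, a solution is $y=\nabla\varphi(z)\ne0$. The Jacobian in $y$ is $I+\nabla\kappa\nabla\kappa^\top+\kappa\nabla^2\kappa\succ0$ there. By the implicit function theorem, $\Pi_C$ is $C^\infty$ near $(z,0)$.
\end{proof}

\subsection{Symmetric Matrices}

\begin{lemma}\label{lem:interval}
Let $X_0\prec X_1$ be symmetric $2\times2$ matrices. Suppose that $X$ maximizes $\|Xe\|$ subject to $X_0\preceq X\preceq X_1$, and that $e$ and $Xe$ are linearly independent. Then for some $t>0$,
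\[
(X_1-X)(X+tI)e=0,\qquad(X-X_0)(X-tI)e=0.
\]
For a minimizer, the same holds with $X_1-X$ and $X-X_0$ interchanged.
\end{lemma}

\begin{proof}
Put $W=(X_1-X_0)^{1/2}$, $t=\|WXe\|/\|We\|$, and $y_\pm=W(X\pm tI)e$. The vectors $y_\pm$ are nonzero and orthogonal. The feasible matrices are $X_0+WYW$ with $0\preceq Y\preceq I$. By first-order optimality, the matrix $Y$ that represents $X$ maximizes the linear function
\[
Y\mapsto4t\langle WXe,YWe\rangle=\langle y_+,Yy_+\rangle-\langle y_-,Yy_-\rangle.
\]
Thus $Yy_+=y_+$ and $Yy_-=0$, which is the claim. For a minimizer, $Yy_+=0$ and $Yy_-=y_-$.
\end{proof}

\begin{lemma}[Maxfield and Minc \cite{MaMi}]\label{lem:cp}
A positive semidefinite matrix of order at most $4$ with nonnegative entries is a finite sum of matrices $ww^\top$ with $w\ge0$ entrywise.
\end{lemma}

\section{Convergence Analysis}\label{sec:main}

Fix a batch size $B$ and constants $0<L_F\le\cL$, $L_h>0$, $\sigma\ge0$, and $0<\lambda<L:=L_F+L_h$.

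\medskip
\noindent\textbf{Assumption.} The functions $f_i$, $F$, and $h$ are $L_i$-, $L_F$-, and $L_h$-smooth, respectively, and $\psi$ is $\lambda$-strongly convex. Moreover, $\sum_iL_i^2/(n^2p_i)\le\cL^2$ and $\sigma_F\le\sigma^2$.
\medskip

Let $\cP$ be the class of all such problems, with arbitrary $n$, $d$, and sampling probabilities. The setting of \cite{LXX} is the choice \eqref{eq:constants} with $\sigma^2=\sigma_F$, but any smaller valid $L_F$ may be used. Our upper bound also holds when $\lambda=L$.

A triple $(M,A,e)$ of two symmetric matrices and a unit vector is \emph{admissible} if
\begin{equation}\label{eq:adm}
\lambda I\preceq M\preceq A+L_hI,\qquad0\preceq A\preceq L_FI.
\end{equation}
The matrices stand for the Hessians of $\psi$ and $F$. The triple produces the pair
\[
\rho=\|(I-\eta M)e\|,\qquad\delta=\sqrt{(\cL^2-\|Ae\|^2)/B}.
\]
Let $\cD$ be the compact set of pairs produced by admissible triples of size $2$, and define
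\begin{gather}
\Gamma(r)=\max_{\cD}\sqrt{\rho^2r^2+\eta^2(\sigma+\delta r)^2},\qquad
q=1-\max_{\cD}(\rho^2+\eta^2\delta^2),\label{eq:q}\\
R=\max_{\cD}\frac{\eta^2\sigma^2}{\bigl(\sqrt{1-\rho^2}-\eta\delta\bigr)^2}\quad\text{if }q>0.\label{eq:R}
\end{gather}
As in \cite{LXX}, we call the limiting squared error $R$ the radius. Expanding $\rho^2$ shows that $q>0$ exactly when $\eta<\eta_c$, and $q<0$ exactly when $\eta>\eta_c$, where
\begin{equation}\label{eq:etac}
\eta_c=\min\frac{2\langle e,Me\rangle}{\|Me\|^2+\delta^2}
\end{equation}
with the minimum over the same triples.

The \emph{scalar triples} are those with $M=mI$ and $A=(m-L_h)_+I$, where $\lambda\le m\le L$. Taking $m=L$ shows that $\eta_c\le2/L$. A point of $\cD$ is \emph{maximal} if no other point of $\cD$ is at least as large in both coordinates. For short steps, all the constants have closed forms.

\begin{proposition}\label{prop:short}
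Let $\delta_0=\sqrt{(\cL^2-(\lambda-L_h)_+^2)/B}$. If $\eta\le2/(L+\lambda)$, then $(1-\eta\lambda,\delta_0)$ is the only maximal point of $\cD$. Consequently,
\[
\Gamma(r)^2=(1-\eta\lambda)^2r^2+\eta^2(\sigma+\delta_0r)^2,\quad
q=2\eta\lambda-\eta^2(\lambda^2+\delta_0^2),\quad
R=\frac{\sigma^2}{\bigl(\sqrt{2\lambda/\eta-\lambda^2}-\delta_0\bigr)^2}.
\]
\end{proposition}

\begin{proof}
From $\lambda I\preceq M\preceq LI$ we get $\rho\le1-\eta\lambda$. From $A\succeq(\lambda-L_h)_+I$ we get $\delta\le\delta_0$. The scalar triple with $m=\lambda$ attains both bounds.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\eta>0$, $r_1=\|x_1-x^*\|$, and $r_{k+1}=\Gamma(r_k)$.
\begin{enumerate}
\item[(i)] Every problem in $\cP$ satisfies $\E\|x_{K+1}-x^*\|^2\le r_{K+1}^2$. In particular, for $\eta<\eta_c$,
\begin{equation}\label{eq:main}
\E\|x_{K+1}-x^*\|^2\le\Bigl(\sqrt R+(1-q)^{K/2}\bigl(r_1-\sqrt R\bigr)_+\Bigr)^2.
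\end{equation}
\item[(ii)] If $\eta\le2/(L+\lambda)$, then for all $K$ and $r_1$, the supremum of $\E\|x_{K+1}-x^*\|^2$ over $\cP$ and initial points at distance $r_1$ equals $r_{K+1}^2$.
\item[(iii)] Suppose that
\begin{equation}\label{eq:range}
\eta\le\frac2{L+\lambda},\qquad\text{or}\qquad\eta\le\frac2L\ \text{ and }\ L_h\le L_F+\lambda.
\end{equation}
For each $\epsilon\in(0,1)$, there is a problem in $\cP$ with $\sigma_F=0$ that has, at every distance $r_1$, an initial point with
\begin{equation}\label{eq:lower}
\E\|x_{K+1}-x^*\|^2\ge\bigl((1-\epsilon)(1-q)\bigr)^Kr_1^2\quad\text{for all }K.
\end{equation}
If $\eta<\eta_c$, there are also a problem in $\cP$ and an initial point with $\liminf_k\E\|x_k-x^*\|^2\ge(1-\epsilon)R$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:range}, it follows that no bound $C(1-q')^Kr_1^2+R'$ with $0<q'<1$ holds on $\cP$ if $q'>q$ or $R'<R$. For the first case, let $r_1\to\infty$ and then $K\to\infty$ in \eqref{eq:lower}. For $\eta>2/L$, uniform sampling with $f_i=\frac{L_F}2\|x\|^2$ and $h=\frac{L_h}2\|x\|^2$ already diverges. Hence $\eta_c$ is the exact threshold whenever $L_h\le L_F+\lambda$.

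The problems in (ii) and (iii) use uniform sampling and $L_i=\cL$. When $L_F=\cL$, their smoothness constants are therefore exactly those in \eqref{eq:constants}.

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $\Xi_k(x)=g_k(x)-\nabla F(x)$. For any $x,y$, there are symmetric matrices $M,A_0$ with $\lambda I\preceq M\preceq A_0+L_hI$, $A_0\preceq L_FI$, and
\[
\nabla\psi(x)-\nabla\psi(y)=M(x-y),\qquad\nabla F(x)-\nabla F(y)=A_0(x-y).
\]
For $C^2$ functions, average the Hessians over the segment. In general, mollify and pass to a convergent subsequence. Let $A$ be the positive part of $A_0$. Then $A\succeq A_0$ and $\|Av\|\le\|A_0v\|$ for all $v$, and \eqref{eq:adm} holds. Independence within the batch gives
\begin{align*}
\E\|\Xi_k(x)-\Xi_k(y)\|^2
&=\frac1B\Bigl(\sum_i\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{n^2p_i}-\|A_0(x-y)\|^2\Bigr)\\
&\le\frac{\cL^2\|x-y\|^2-\|A(x-y)\|^2}B.
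\end{align*}

Let $(X,Y)$ be a random pair with finitely many values, independent of the $k$th batch, and put $s=\|X-Y\|_{L^2}$. We claim that some $(\rho,\delta)\in\cD$ satisfies
\begin{equation}\label{eq:pair}
\|X-Y-\eta(\nabla\psi(X)-\nabla\psi(Y))\|_{L^2}=\rho s,\qquad\|\Xi_k(X)-\Xi_k(Y)\|_{L^2}\le\delta s.
\end{equation}
Assume $s>0$. Stack the values of $(X-Y)/s$, weighted by the square roots of their probabilities, into a unit vector $e$. Place the corresponding matrices in block diagonal matrices $M$ and $A$. This gives an admissible triple whose pair satisfies \eqref{eq:pair}. If its size is $1$, use multiples of the $2\times2$ identity. Otherwise, let $V$ have two orthonormal columns whose span contains $e$ and $Me$. The triple $(V^\top MV,V^\top AV,V^\top e)$ is admissible, has the same $\rho$, and has no smaller $\delta$. The claim follows.

Take $X=x_k$ and $Y=x^*$. Minkowski's inequality gives $\|\Xi_k(x_k)\|_{L^2}\le\sigma+\delta s$. Since the noise has conditional mean zero,
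\[
\E\|x_{k+1}-x^*\|^2\le\rho^2s^2+\eta^2(\sigma+\delta s)^2\le\Gamma(s)^2.
\]
As $\Gamma$ is nondecreasing, induction proves the first assertion.

Each function maximized in $\Gamma$ is Lipschitz with constant $\sqrt{1-q}$, so $\Gamma$ is too. If $q>0$, the inequality $\rho^2r^2+\eta^2(\sigma+\delta r)^2\le r^2$ is equivalent to $r\ge\eta\sigma/(\sqrt{1-\rho^2}-\eta\delta)$, and the equality cases correspond. Hence $\Gamma(\sqrt R)=\sqrt R$. It follows that $r_{k+1}-\sqrt R\le\sqrt{1-q}\,(r_k-\sqrt R)_+$, which proves \eqref{eq:main}.
\end{proof}

Applying \eqref{eq:pair} to two runs that share their $k$th batch also gives
\begin{equation}\label{eq:couple}
\E\|x_{k+1}-y_{k+1}\|^2\le(1-q)\,\E\|x_k-y_k\|^2.
\end{equation}

\subsection{The Worst Single Step}

For long steps, the maximizing matrices need not commute. The gradient step then changes the direction of the error, so it is not clear that the worst step can be repeated. We first determine its structure. Write
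\[
\gamma=1/\eta,\qquad S=M-\gamma I,\qquad T=I-\eta M=-\eta S,\qquad P=A+L_hI-M\succeq0.
\]

\begin{lemma}\label{lem:structure}
Every maximal point of $\cD$ is produced by a scalar triple or by a triple with
\begin{gather}
M=\diag(\lambda,m),\quad e=(c_1,c_2),\quad c_1,c_2>0,\quad\tau:=m-\gamma>|\lambda-\gamma|,\quad P(S+\tau I)e=0,\label{eq:str1}\\
P=0\quad\text{or}\quad\tr P=L_h+\tfrac12(L-\lambda)-\gamma.\label{eq:str2}
\end{gather}
\end{lemma}

\begin{proof}
Take a triple producing the point. If $Ae=0$, replace $A$ by $L_F(I-ee^\top)\succeq A$, which produces the same point. If $Me=me$ for some $m$, then $\|Ae\|\ge(m-L_h)_+$, and the scalar triple with this $m$ is at least as good. If $\|Se\|\le|\lambda-\gamma|$, the scalar triple with $m=\lambda$ is at least as good. In the remaining case, we can choose coordinates with $M=\diag(m',m)$, $m'<m$, and $c_1,c_2>0$. Since $S\succeq(\lambda-\gamma)I$ and $\|Se\|>|\lambda-\gamma|$, we have $\tau>|\lambda-\gamma|$.

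\emph{Varying $M$.} By maximality, $S$ maximizes $\|Se\|$ between $(\lambda-\gamma)I$ and $A+(L_h-\gamma)I$. The difference of these endpoints is $(M-\lambda I)+P$. If it is singular, both summands vanish on its kernel, so $m'=\lambda$ and $P=\diag(0,b)$. Then $b=0$, since otherwise $M+P$ would give a larger $\rho$. If it is nonsingular, Lemma~\ref{lem:interval} gives $t>0$ with
\[
P(S+tI)e=0,\qquad(M-\lambda I)(S-tI)e=0.
\]
The second coordinate of the last equation gives $t=\tau$, and the first then gives $m'=\lambda$. This proves \eqref{eq:str1}.

\emph{Varying $A$.} Suppose $P\ne0$. Its kernel is spanned by $y=(S+\tau I)e$. This vector has positive coordinates and is not parallel to $e$. The matrix $A$ minimizes $\|Ae\|$ between $M-L_hI$ and $L_FI$, because the positive part of a better matrix would contradict maximality. The difference $LI-M$ of these endpoints is nonsingular. Indeed, $m=L$ would give $P\preceq\diag(L-\lambda,0)$, and $Py=0$ would force $P=0$.

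Let $\equiv$ denote equality modulo multiples of $e$. For a $2\times2$ matrix $X$, the Cayley--Hamilton theorem gives
\begin{equation}\label{eq:CH}
X(X+tI)e\equiv(\tr X+t)(X+tI)e.
\end{equation}
We claim that some number $a$ satisfies
\begin{equation}\label{eq:a}
\tr A=L_F+a,\qquad Ay\equiv(L_F+2a)y.
\end{equation}
If $Ae=0$, our normalization gives this with $a=0$. The vector $Ae$ cannot be a positive multiple of $e$: since $\langle e,Pe\rangle>0$, subtracting a small multiple of $P$ would decrease $\|Ae\|$. Otherwise, Lemma~\ref{lem:interval} gives $a>0$ with $P(A+aI)e=0$ and $(L_FI-A)(A-aI)e=0$. The first equation makes $y$ parallel to $(A+aI)e$. The second identifies the characteristic polynomial of $A$, because $e$ and $Ae$ are independent. Now \eqref{eq:CH} proves \eqref{eq:a}.

Applying \eqref{eq:CH} to $S$ gives $My\equiv(\lambda+2\tau)y$. Thus $Py=0$ implies $L+2a=\lambda+2\tau$, and
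\[
\tr P=L_F+a+2L_h-\lambda-\tau-\gamma=L_h+\tfrac12(L-\lambda)-\gamma.\qedhere
\]
\end{proof}

A \emph{planar model} is a pair $(F_0,h_0)$ of $2$-homogeneous functions on $\R^2$, even in the second coordinate, such that $F_0$ is $L_F$-smooth, $h_0$ is $L_h$-smooth, and $\psi_0=F_0+h_0$ is $\lambda$-strongly convex. A scalar triple gives the model $F_0=\frac12(m-L_h)_+\|z\|^2$, $\psi_0=\frac m2\|z\|^2$. For the other triples, we choose the axis of symmetry so that the noise will restore the direction of the error.

\begin{lemma}\label{lem:planar}
Let $\eta\le2/L$, $L_h\le L_F+\lambda$, and $\zeta\ge\eta L-1$. Take an admissible triple satisfying \eqref{eq:str1}--\eqref{eq:str2}, and put $e^\perp=(-c_2,c_1)$. After a rotation of coordinates,
\begin{equation}\label{eq:axis}
e^{(2)}>0,\qquad(Te)^{(1)}=\zeta e^{(1)},\qquad|(Te^\perp)^{(1)}|<\zeta\,|(e^\perp)^{(1)}|,
\end{equation}
and some planar model has $\nabla\psi_0(z)=Mz$ and $\nabla F_0(z)=Az$ for all $z$ near $e$.
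\end{lemma}

\begin{proof}
For $s\ge\tau$, let $v_s$ be the unit vector in the direction
\[
\bigl((\tau+s)c_2,\,-(\lambda-\gamma+s)c_1\bigr).
\]
It is orthogonal to $(S+sI)e$, and $\langle v_s,e\rangle>0$. Its polar angle is $-\chi(s)$ with $0<\chi(s)<\pi/2$. The function $\chi$ is increasing because $\lambda-\gamma<\tau$. By \eqref{eq:str1}, \eqref{eq:str2}, and $\gamma\ge L/2$, we have $P=b\,v_\tau v_\tau^\top$ with $0\le b\le L_h$.

Since $\gamma\zeta\ge L-\gamma\ge\tau$, we may put $v=v_{\gamma\zeta}$. Then $\langle v,Te\rangle=\zeta\langle v,e\rangle$. Both summands of the inner product $\langle v,e^\perp\rangle$ are negative. So $\langle v,Te^\perp\rangle/\langle v,e^\perp\rangle$ is an average, with positive weights, of the eigenvalues $1-\eta\lambda$ and $-\eta\tau$ of $T$. These satisfy $|1-\eta\lambda|<\eta\tau\le\zeta$.

Rotate $v$ to $(1,0)$. Then $v_\tau$ has angle $\alpha=\chi(\gamma\zeta)-\chi(\tau)$, and the former first basis vector has angle $\beta=\chi(\gamma\zeta)$. We have $0\le\alpha<\beta<\pi/2$. The angle of $e$ lies in $(\beta,\alpha+\pi/2)$, since $c_1,c_2>0$ and $\langle v_\tau,e\rangle>0$. This proves \eqref{eq:axis}.

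Let $C_\theta$ be the cone of vectors with polar angle in $[-\theta,\theta]$, and set
\[
\psi_0(z)=\frac\lambda2\|z\|^2+\frac{m-\lambda}2\dist^2(z,C_\beta),\qquad
h_0(z)=\frac{L_h}2\|z\|^2-\frac b2\|\Pi_{C_\alpha}z\|^2,\qquad F_0=\psi_0-h_0.
\]
Then $\psi_0$ is $\lambda$-strongly convex and $h_0$ has curvature in $[0,L_h]$. The gradients are continuous and piecewise linear. The angles $\alpha,\beta,\alpha+\pi/2,\beta+\pi/2$ cut the upper half-plane into five sectors, the first possibly empty. On these sectors, $\nabla^2F_0+(L_h-\lambda)I$ equals
\[
bI,\qquad P,\qquad P+M-\lambda I,\qquad M-\lambda I,\qquad(m-\lambda)I,
\]
respectively. The middle matrix is $A+(L_h-\lambda)I\preceq(L-\lambda)I$, so all five have spectrum in $[0,L-\lambda]$. Therefore $F_0$ has curvature in $[\lambda-L_h,L_F]\subseteq[-L_F,L_F]$. The middle sector contains $e$ in its interior, and there $\nabla\psi_0(z)=Mz$ and $\nabla F_0(z)=Az$.
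\end{proof}

\subsection{The Lower Bounds}

Given a planar model, define $\nu$ by \eqref{eq:nu} and put
\[
\hat z=z-\eta\nabla\psi_0(z),\qquad
Z(z)=\Bigl(\hat z^{(1)},\ \sqrt{(\hat z^{(2)})^2+\eta^2\bigl(\sigma+\nu(z)/\sqrt B\bigr)^2}\Bigr).
\]
For $x=(x^{(0)},\dots,x^{(N)})$, write $[x]=\bigl(x^{(0)},\|(x^{(1)},\dots,x^{(N)})\|\bigr)\in\R^2$. The next lemma shows that SGD on a single finite sum can follow the deterministic map $Z$ from every point.

\begin{lemma}\label{lem:realize}
For every planar model, $\eta>0$, and $\epsilon>0$, there is a problem in $\cP$ on some $\R^{1+N}$ with $x^*=0$ and $\sigma_F=\sigma^2$ for which one step $x\mapsto x^+$ of \eqref{eq:sgd} satisfies
\[
\mathbb P\bigl(\|[x^+]-Z([x])\|\le\epsilon\|x\|\bigr)\ge1-\epsilon\quad\text{for every }x.
\]
\end{lemma}

\begin{proof}
The vector $Z(z)$ is a Lipschitz function of $(\hat z,\nu(z))$, which is continuous and $1$-homogeneous in $z$. We use this observation in Steps 1 and 3.

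\emph{Step 1: smoothing.} Average $F_0$ and $h_0$ over small rotations, using a smooth even density for the angle. The result is a planar model that is $C^\infty$ away from $0$. Next, take a convex combination that puts small weight on the pair $(\frac{cL_F}2\|z\|^2,\frac{cL_h}2\|z\|^2)$, where $\lambda/L<c<1$. For some $\mu>0$, the new $F_0$ is $(L_F-\mu)$-smooth and the new $\psi_0$ is $(\lambda+\mu)$-strongly convex. The gradients change arbitrarily little on the unit circle, so $Z(z)$ changes by an arbitrarily small multiple of $\|z\|$. It suffices to treat this new model.

\emph{Step 2: the finite sum.} Take $G$ from Lemma~\ref{lem:lift}. Put
\[
\bar G(x,t)=G([x],t),\qquad\bar F(x)=F_0([x]),\qquad h(x)=h_0([x]).
\]
By Lemma~\ref{lem:radial}, these functions and $\bar F+h$ keep their curvature bounds. Let $u_j$ be the $j$th coordinate vector. Sample uniformly from the $n=2N$ functions
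\[
f_{j,\pm}(x)=\bar G(U_{j,\pm}x)\pm\sqrt B\,\sigma x^{(j)},\qquad U_{j,\pm}x=(x-x^{(j)}u_j,\ \pm x^{(j)}),\qquad1\le j\le N.
\]
Each $U_{j,\pm}$ is a linear isometry, so each $f_{j,\pm}$ is $\cL$-smooth. We claim that their average $F$ differs from $\bar F$ by a $\mu$-smooth function when $N$ is large.

Let $Q(y,w)=\langle w,\nabla^2\bar G(y)w\rangle$. There is $t_0>0$, independent of $N\ge4$, such that
\[
|Q(y',w')-Q((x,0),(w,0))|\le\mu/2
\]
whenever $x,w$ are unit vectors and $y',w'$ are within $2t_0$ of $(x,0),(w,0)$, respectively. For $N=4$, this follows from compactness and Lemmas~\ref{lem:radial} and~\ref{lem:lift}. For larger $N$, note that $\bar G$ is invariant under orthogonal maps of coordinates $1,\dots,N$. Such a map moves the four vectors involved into the subspace corresponding to $N=4$.

We have $\|U_{j,\pm}x-(x,0)\|=\sqrt2\,|x^{(j)}|$. At most $2/t_0^2$ indices $j$ have $|x^{(j)}|>t_0$ or $|w^{(j)}|>t_0$, and for these we use $\cL$-smoothness. Thus, whenever the Hessians exist,
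\[
|\langle w,(\nabla^2F(x)-\nabla^2\bar F(x))w\rangle|\le\frac\mu2+\frac{4\cL}{Nt_0^2}.
\]
The Hessians are invariant under positive scaling of $x$, so this holds almost everywhere. The gradients are Lipschitz, and the claim follows. Hence $F$ is $L_F$-smooth and $F+h$ is $\lambda$-strongly convex. Since $\nabla f_{j,\pm}(0)=\pm\sqrt B\sigma u_j$ and $\nabla h(0)=0$, we have $x^*=0$ and $\sigma_F=\sigma^2$.

\emph{Step 3: one iteration.} Fix $x$ and $t>0$. With probability at least $1-B^2/N-B/(Nt^2)$, the $B$ sampled indices $j$ are distinct and satisfy $|x^{(j)}|\le t\|x\|$. On this event, let $y$ be $x$ with these coordinates set to zero. Then $\|x-y\|\le\sqrt B\,t\|x\|$. For each sampled index,
\[
\nabla f_{j,\pm}(y)=\nabla\bar F(y)\pm\bigl(\nu([y])+\sqrt B\sigma\bigr)u_j.
\]
The vector $y-\eta\nabla(\bar F+h)(y)$ vanishes in the sampled coordinates. The batch average of the terms along the $u_j$ has norm $\sigma+\nu([y])/\sqrt B$. Hence the step from $y$ with this batch gives exactly $[y^+]=Z([y])$.

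For a fixed batch, the step is Lipschitz with constant $1+\eta(\cL+L_h)$, and $[\cdot]$ is $1$-Lipschitz. By the opening observation, $\|Z([x])-Z([y])\|$ is an arbitrarily small multiple of $\|x\|$ when $t$ is small, uniformly in $x$ and $N$. Choose $t$ small and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Fix $K$ and $[x_1]=z_1$. Since $Z$ is continuous, the problems of Lemma~\ref{lem:realize} satisfy $[x_{K+1}]\to Z^K(z_1)$ in probability as the tolerance tends to zero. Therefore
\begin{equation}\label{eq:fatou}
\liminf\,\E\|x_{K+1}\|^2\ge\|Z^K(z_1)\|^2.
\end{equation}
For the model of a scalar triple and every $z$,
\begin{equation}\label{eq:norm}
\|Z(z)\|^2=\rho^2\|z\|^2+\eta^2(\sigma+\delta\|z\|)^2.
\end{equation}
Taking $m=\lambda$ and using Proposition~\ref{prop:short} proves (ii).

For the model of Lemma~\ref{lem:planar}, \eqref{eq:norm} holds at $z=re$ for $r>0$. By \eqref{eq:axis}, the vectors $Z(re)$ and $\zeta re$ have equal first coordinates and nonnegative second coordinates. Thus
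\begin{equation}\label{eq:ray}
\rho^2r^2+\eta^2(\sigma+\delta r)^2=\zeta^2r^2\quad\Longrightarrow\quad Z(re)=\zeta re.
\end{equation}
Under \eqref{eq:range}, Proposition~\ref{prop:short} and Lemma~\ref{lem:structure} show that every maximal point of $\cD$ is covered by one of these two kinds of model.

\emph{The rate.} Use the construction with $\sigma=0$, so that $Z$ is $1$-homogeneous. Choose $(\rho,\delta)$ attaining $q$ in \eqref{eq:q}. This point is maximal. Put $\zeta=\sqrt{1-q}$. The scalar triples show that $\zeta\ge\max\{|1-\eta\lambda|,|1-\eta L|\}>0$.

In the nonscalar case, $Z(e)=\zeta e$ by \eqref{eq:ray}. Let $\theta_0\in(0,\pi)$ be the angle of $e$. For $z=(\cos\theta,\sin\theta)$ near $e$, the angle $\Theta(\theta)$ of $Z(z)$ satisfies
\[
\cos\Theta(\theta)=\frac{(Tz)^{(1)}}{\|Z(z)\|},\qquad\|Z(z)\|^2=\|Tz\|^2+\frac{\eta^2}B(\cL^2-\|Az\|^2).
\]
By the definition of $q$, the denominator has a maximum at $\theta_0$. Differentiating and using \eqref{eq:axis} gives
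\[
|\Theta'(\theta_0)|=\frac{|(Te^\perp)^{(1)}|}{\zeta\,|(e^\perp)^{(1)}|}<1.
\]
Fix a small $\epsilon'>0$. A short closed interval $J$ centered at $\theta_0$ is mapped by $\Theta$ into its interior, and $\|Z(z)\|\ge(1-\epsilon')\zeta\|z\|$ for angles in $J$. In the scalar case, take $J=[0,\pi]$, which contains the angle of every nonzero $[x]$.

Apply Lemma~\ref{lem:realize} with a small enough tolerance. If $[x]$ has angle in $J$, then with probability at least $1-\epsilon'$, the angle of $[x^+]$ lies in $J$ and $\|x^+\|\ge(1-2\epsilon')\zeta\|x\|$. Starting with an angle in $J$, the Markov property gives
\[
\E\|x_{K+1}\|^2\ge\bigl((1-\epsilon')(1-2\epsilon')^2\zeta^2\bigr)^K\|x_1\|^2\quad\text{for all }K.
\]
This proves \eqref{eq:lower}.

\emph{The radius.} Assume $q>0$ and $\sigma>0$, since $R=0$ when $\sigma=0$. Choose $(\rho,\delta)$ attaining \eqref{eq:R}, which is again maximal. Take $\zeta=1$ and $z_1=\sqrt R\,e$. By \eqref{eq:norm} or \eqref{eq:ray}, $\|Z^K(z_1)\|=\sqrt R$ for all $K$. Choose $K$ with $(1-q)^{K/2}\le\epsilon'$. Then use \eqref{eq:fatou} to choose a problem with $\|x_{K+1}\|_{L^2}\ge(1-\epsilon')\sqrt R$.

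Part (i) gives $\|x_k\|_{L^2}\le\sqrt R$ for all $k$. Start a second run from $x_1$ at time $k$, using the same later batches. After $K$ steps it has the law of $x_{K+1}$. By \eqref{eq:couple}, its $L^2$ distance from $x_{k+K}$ is at most $2\epsilon'\sqrt R$. Hence $\|x_{k+K}\|_{L^2}\ge(1-3\epsilon')\sqrt R$ for every $k$, which completes the proof.
\end{proof}

The argument for scalar triples does not use \eqref{eq:range}. For all parameters, \eqref{eq:lower} therefore holds with $q$ replaced by $q_{\rm sc}\ge q$, where
\begin{equation}\label{eq:qsc}
1-q_{\rm sc}=\max_{\lambda\le m\le L}\Bigl\{(1-\eta m)^2+\frac{\eta^2}B\bigl(\cL^2-(m-L_h)_+^2\bigr)\Bigr\}.
\end{equation}
Outside \eqref{eq:range}, the worst-case rate thus lies between $q$ and $q_{\rm sc}$. If $\delta_0^2\ge\lambda L$, Proposition~\ref{prop:short} gives
\[
\eta_c=\frac{2\lambda}{\lambda^2+\delta_0^2}\le\frac2{L+\lambda},
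\]
and $q_{\rm sc}<0$ for every larger step. In this case the threshold, and the rate and radius below it, are exact without the condition $L_h\le L_F+\lambda$.

\section{Roles of the Stochastic and Deterministic Terms}\label{sec:roles}

We first compare Theorem~\ref{thm:main} with the earlier bounds, using the constants \eqref{eq:constants} and $\sigma^2=\sigma_F$. Since $\delta\le\delta_0$, smoothness and strong convexity give
\[
\|\nabla\psi(x)\|^2+\E\|\Xi_k(x)-\Xi_k(x^*)\|^2\le2\bigl(L+\delta_0^2/\lambda\bigr)\bigl(\psi(x)-\psi(x^*)\bigr).
\]
This is the expected smoothness condition of \cite{G19}. Theorem 3.1 of that paper then gives \eqref{eq:old} with $q_0=\eta\lambda$, for $\eta\le1/(2L+2\delta_0^2/\lambda)$.

\begin{theorem}\label{thm:compare}
On their respective step size ranges, the bounds of \cite{LXX} and \cite{G19} are both at least $r_{K+1}^2$. If $2\delta_0^2\ge\lambda(L-\lambda)$, the best worst-case rate over all constant step sizes is
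\[
q^*=\frac{\lambda^2}{\lambda^2+\delta_0^2},\qquad\text{attained at}\qquad\eta^*=\frac{\lambda}{\lambda^2+\delta_0^2}.
\]
It exceeds the best rate of \cite{LXX} by a factor of at least $(L+\lambda)^2/(4\lambda L)$.
\end{theorem}

\begin{proof}
Both ranges lie in $(0,2/(L+\lambda)]$, where
\[
\Gamma(r)^2\le\bigl(1-2\eta\lambda+\eta^2(\lambda^2+2\delta_0^2)\bigr)r^2+2\eta^2\sigma^2.
\]
In the range of \cite{LXX}, we have $\eta(\lambda^2+2\delta_0^2)\le\eta\lambda^2(1+s_F)\le2\lambda^2/(L+\lambda)$. In the range of \cite{G19}, we have $\eta(\lambda^2+2\delta_0^2)\le\lambda$. In each case the coefficient of $r^2$ is at most $1-q_0$, and iteration proves the first claim.

For every $\eta$, the worst-case rate is at most $q_{\rm sc}\le2\eta\lambda-\eta^2(\lambda^2+\delta_0^2)\le q^*$. The hypothesis says that $\eta^*\le2/(L+\lambda)$, so $q=q^*$ at $\eta^*$. Finally, $q^*\ge1/(1+s_F)$, while the best rate of \cite{LXX} is $4\lambda L/((1+s_F)(L+\lambda)^2)$.
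\end{proof}

When also $L_h\ge\lambda$, the best rate is $B\lambda^2/(B\lambda^2+\cL^2)$. In this small-batch regime, the smoothness of the deterministic term has no effect on the rate, although the guarantee of \cite{LXX} deteriorates as $L_h$ grows. The deterministic term matters for long steps, as a comparison with quadratic problems shows.

\begin{theorem}\label{thm:quad}
\begin{enumerate}
\item[(i)] Consider a problem in $\cP$ for which $h$ and all $f_i$ are quadratic. If $\sigma_F=0$, then
\[
\E\|x_{K+1}-x^*\|^2\le\sqrt d\,(1-q_{\rm sc})^K\|x_1-x^*\|^2.
\]
For general $\sigma_F$ and $q>0$, we have $\limsup_k\E\|x_k-x^*\|^2\le\eta^2\sigma^2/q$.
\item[(ii)] If $L_h\le\lambda/2$ and $\eta\le2/L$, then $q=q_{\rm sc}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A_i,A,H,M$ be the Hessians of $f_i,F,h,\psi$. Then
\[
x_{k+1}-x^*=\hat T_k(x_k-x^*)-\eta\,\Xi_k(x^*),
\]
where the $\hat T_k$ are independent, identically distributed symmetric matrices with mean $T=I-\eta M$.

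Suppose $\sigma_F=0$. As in linear stability analysis \cite{MM}, second moments evolve by the map $\mathcal T(\Sigma)=\E[\hat T_k\Sigma\hat T_k]$. It is self-adjoint for the Frobenius inner product and preserves positive semidefiniteness. Splitting a symmetric $\Sigma$ into positive and negative parts gives $|\langle\Sigma,\mathcal T\Sigma\rangle|\le\langle|\Sigma|,\mathcal T|\Sigma|\rangle$. So the norm of $\mathcal T$ on symmetric matrices is the maximum of $\langle\Sigma,\mathcal T\Sigma\rangle$ over $\Sigma\succeq0$ with $\|\Sigma\|_F=1$.

Fix such a $\Sigma$ and put $\langle X,Y\rangle_\Sigma=\tr(\Sigma X\Sigma Y)$. This form is positive semidefinite on symmetric matrices, and it is nonnegative when $X,Y\succeq0$. Since $\langle A_i,A_i\rangle_\Sigma\le L_i^2$,
\begin{equation}\label{eq:ray2}
\langle\Sigma,\mathcal T\Sigma\rangle\le\langle T,T\rangle_\Sigma+\frac{\eta^2}B\bigl(\cL^2-\langle A,A\rangle_\Sigma\bigr).
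\end{equation}
Let $P_1,P_2,P_3$ be $L_hI-H$, $L_FI-A$, and $M-\lambda I$, each divided by $L-\lambda$. They are positive semidefinite and sum to $I$. Moreover, $M=\sum_jm_jP_j$ and $A=\sum_ja_jP_j$ with
\[
(m_1,m_2,m_3)=(\lambda,\lambda,L),\qquad(a_1,a_2,a_3)=(L_F,\lambda-L_h,L_F).
\]
The Gram matrix $(\langle P_j,P_l\rangle_\Sigma)$ has nonnegative entries that sum to $1$. By Lemma~\ref{lem:cp}, it is a convex combination of matrices $ww^\top$ with $w$ a probability vector. The right side of \eqref{eq:ray2} is therefore a convex combination of numbers $(1-\eta m)^2+\eta^2(\cL^2-a^2)/B$, where $(m,a)=\sum_jw_j(m_j,a_j)$. Each such pair has $\lambda\le m\le L$ and $a\ge m-L_h$. Hence $\|\mathcal T\|\le1-q_{\rm sc}$, and $\tr X\le\sqrt d\,\|X\|_F$ gives the first claim.

For general $\sigma_F$, expanding the square and using \eqref{eq:couple} gives
\[
\E\|x_{k+1}-x^*\|^2\le(1-q)\E\|x_k-x^*\|^2+\eta^2\sigma^2-2\eta\bigl\langle T^{k-1}(x_1-x^*),\E[\hat T_k\Xi_k(x^*)]\bigr\rangle.
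\]
The last term tends to zero because $\|T\|^2\le1-q$. This gives the second claim.

(ii) Here $L_h+\frac12(L-\lambda)-\gamma\le0$, so a nonscalar maximizer from Lemma~\ref{lem:structure} has $P=0$. Then $M$ and $A=M-L_hI\succeq0$ are diagonal. The value $\rho^2+\eta^2\delta^2$ is a convex combination of two of the values in \eqref{eq:qsc}.
\end{proof}

\section{Numerical Examples}\label{sec:num}

The numbers below are evaluated from the formulas above and involve no simulation. Both examples use $B=1$ and $\lambda=L_h=1$.

\subsection{Step Size, Rate, and Radius}

Let $L_F=\cL=25$. Then $L=26$, $\delta_0=25$, and $s_F=1250$.

\begin{center}
\begin{tabular}{lcc}
\toprule
&Step size limit&Best rate\\
\midrule
Li, Xu, and Xing \cite{LXX}&$5.92\times10^{-5}$&$1.14\times10^{-4}$\\
Gower et al.\ \cite{G19}&$7.68\times10^{-4}$&$7.68\times10^{-4}$\\
Theorem~\ref{thm:main} (exact)&$3.19\times10^{-3}$&$1.60\times10^{-3}$\\
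\bottomrule
\end{tabular}
\end{center}

At the optimal step $\eta^*=1/626$, the exact radius is $R=\sigma^2/(\sqrt{1251}-25)^2$. This is about $5.82$ times the bound $\eta^2\sigma^2/q$ for quadratic problems. In particular, the form $2\eta^2\sigma_F/q$ of the radius in \eqref{eq:old} cannot be kept together with the exact rate.

\subsection{Instability of Nonquadratic Problems}

Let $L_F=\cL=1$, so $L=2$. For $0<\eta\le1$, \eqref{eq:qsc} gives $q_{\rm sc}=2\eta(1-\eta)$. By Theorem~\ref{thm:quad}, SGD converges linearly on every quadratic problem in $\cP$ with $\sigma_F=0$ for every $\eta<1$. Now take
\[
M=I+\frac1{12}\begin{pmatrix}1&3\\3&9\end{pmatrix},\qquad
A=\begin{pmatrix}1/3&0\\0&1\end{pmatrix},\qquad
e=\frac1{\sqrt5}\begin{pmatrix}2\\1\end{pmatrix}.
\]
This triple is admissible, since $M\succeq I$ and $A+I-M=\frac14(1,-1)^\top(1,-1)$. It has $\langle e,Me\rangle=17/12$, $\|Me\|^2=157/72$, and $\delta^2=32/45$. By \eqref{eq:etac},
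\[
\eta_c\le\frac{340}{347}<1.
\]
Condition \eqref{eq:range} holds. So for each $\eta\in(340/347,1)$, Theorem~\ref{thm:main}(iii) gives a finite-sum problem in $\cP$ with $\sigma_F=0$ whose mean squared error grows exponentially, although all such quadratic problems converge.

\section{Conclusions}\label{sec:end}

We asked for the true threshold, rate, and radius of mini-batch SGD on \eqref{eq:problem}. When $L_h\le L_F+\lambda$, they are the constants \eqref{eq:etac}, \eqref{eq:q}, and \eqref{eq:R}. For $\eta\le2/(L+\lambda)$, the worst-case error is known at every iteration without this condition. For small batches and $L_h\ge\lambda$, the best rate does not depend on $L_h$. For long steps, the deterministic term can make a nonquadratic problem less stable than every quadratic one.

The exact constants remain open when $L_h>L_F+\lambda$ and $2/(L+\lambda)<\eta\le2/L$, where the function $F_0$ of Lemma~\ref{lem:planar} is not $L_F$-smooth. Our constructions also take $n$ and $d$ large, and the worst case for fixed $n$ or $d$ may be smaller.

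\begin{thebibliography}{99}
\bibitem{BM} F. Bach and E. Moulines, \emph{Non-asymptotic analysis of stochastic approximation algorithms for machine learning}, Advances in Neural Information Processing Systems 24, 2011.
\bibitem{BZ} L. Bai and B. Zhou, \emph{Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization}, arXiv:2608.15035, 2026.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{CKPG} D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos, \emph{Bias-optimal bounds for stochastic gradient descent}, arXiv:2505.17965, 2025.
\bibitem{G19} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richt\'arik, \emph{SGD: General analysis and improved rates}, International Conference on Machine Learning, 2019.
\bibitem{GS} B. Grimmer and Q. Shen, \emph{Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization}, arXiv:2610.42048, 2026.
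\bibitem{JT} A. Jofr\'e and P. Thompson, \emph{On variance reduction for stochastic smooth convex optimization with multiplicative noise}, arXiv:1705.02969, 2017.
\bibitem{LXX} R. Li, J. Xu, and W. Xing, \emph{Stochastic versus deterministic in stochastic gradient descent}, arXiv:2509.02912, 2025.
\bibitem{MaMi} J. E. Maxfield and H. Minc, \emph{On the matrix equation $X'X=A$}, Proc. Edinburgh Math. Soc., 13 (1962), pp. 125--129.
\bibitem{MM} R. Mulayoff and T. Michaeli, \emph{Exact mean square linear stability analysis for SGD}, arXiv:2306.07850, 2023.
\bibitem{RCH} A. Rubbens, S. Colla, and J. M. Hendrickx, \emph{Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization}, arXiv:2507.05466, 2025.
\end{thebibliography}

\end{document}
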